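# Short Proofs for a Problem of Time Slot Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $n$ time slots of limited capacity. Each member of a continuum of users buys the slot with the smallest sum of price and inconvenience, unless that sum is positive. Bilenne and Meunier proved that the revenue can be maximized in time $O(n^3|P|^3)$ over any finite price set $P$. For real prices, they proved that a grid of step $\delta$ gives lower and upper bounds that differ by $O(\delta^{1/8})$.

We give short, self-contained proofs of both theorems. The first is obtained by walking along the cost curves of the users, one step per slot. The second follows from a single extremal choice: among the grid prices that exceed given real prices and increase no load, take the smallest. This argument needs fewer assumptions and reduces the gap to $O(\delta^{1/2})$, the best possible order for a bound independent of the capacities.

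## 1 Introduction

### 1.1 Motivation

Prices can be used to spread demand over time slots of limited capacity. Bilenne and Meunier [1] introduced a model of this situation, motivated by the charging of electric vehicles. They solved it exactly for finitely many prices and approximately for real prices.

Most of their analysis concerns the passage from real prices to a grid. Rounding the prices moves users between slots and may violate a capacity, and repairing one slot may overload the next. Their proof follows these repairs from slot to slot and bounds the total change in the prices.

Our starting point is that the change in the prices does not need to be bounded. If every price goes up and every slot keeps nearly all of its load, then little revenue is lost, however far the prices have moved.

### 1.2 Problem Formulation

We use the model of [1]. Slot $j\in[n]=\{1,\dots,n\}$ takes place at time $t_j$, where $t_1<\dots<t_n$, and has capacity $\nu_j\ge0$. The preferred times of the users are distributed according to a finite, absolutely continuous measure $\mu$ on $\mathbb R$. Inconvenience is measured by a strictly convex function $d\colon\mathbb R\to\mathbb R$ that is minimal at $0$.

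Under a price profile $p\in\mathbb R^n$, the cost of slot $j$ to a user who prefers time $s$ is
$$c_j(s)=d(s-t_j)+p_j .$$
The set of users served at slot $j$, the *load* of this slot, and the *revenue* are
$$I_j(p)=\{s\in\mathbb R : c_j(s)\le\min(0,c_1(s),\dots,c_n(s))\},$$
$$m_j(p)=\mu(I_j(p)),\qquad R(p)=\sum_{j=1}^n p_j\,m_j(p).$$
A profile is *feasible* if $m_j(p)\le\nu_j$ for all $j$. Given a nonempty set $P\subseteq\mathbb R$, the problem is to maximize $R$ over the feasible profiles in $P^n$. We write $\operatorname{Opt}(P)$ for the supremum.

### 1.3 Contributions

The model of computation is also that of [1]. Besides arithmetic operations and comparisons, unit cost is charged for evaluating $d$, for inverting $d$ or a map $s\mapsto d(s)-d(s-t)$, and for evaluating $\mu$ on an interval.

**Theorem 1.1** (Bilenne and Meunier). *For finite $P$, one can find an optimal profile, or determine that no profile is feasible, in time $O(n^3|P|^3)$.*

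For real prices, the lower bound considered in [1] is $\operatorname{LB}(\delta)=\operatorname{Opt}(\delta\mathbb Z)$. Set
$$p^{\max}=\max(0,-d(0)),\qquad \tau=\min_{j<n}\,(t_{j+1}-t_j),$$
with $\tau=+\infty$ if $n=1$. Recall that $d$ is *strongly convex* with parameter $M>0$ if $x\mapsto d(x)-Mx^2/2$ is convex.

**Theorem 1.2.** *Suppose that $d$ is strongly convex with parameter $M$ and that the density of $\mu$ is at most $\bar\mu$. For every $\delta\in(0,1]$, one can compute in time $O(n^3/\delta^3)$ a number $\operatorname{UB}(\delta)\ge\operatorname{Opt}(\mathbb R)$ such that*
$$\operatorname{UB}(\delta)-\operatorname{LB}(\delta)\le n\,p^{\max}\,\varepsilon(\delta),\qquad\text{where}\quad \varepsilon(\delta)=\bar\mu\left(\frac{2\delta}{M\tau}+4\sqrt{\frac{\delta}{M}}\right).$$
*In particular, the gap is $O(\delta^{1/2})$.*

This implies Theorem 1.2 of [1], where the gap is $O(\delta^{1/8})$ and the density must also be supported on an interval and bounded away from zero there. The constant obtained in [1] is exponential in $n$.

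The main simplification concerns Theorem 1.2. Its proof in [1] uses an auxiliary problem with relaxed capacities, three propositions and nine lemmas. Ours uses one estimate for the change of a single price (Proposition 4.1) and one extremal choice (Proposition 4.2).

For Theorem 1.1, we keep the idea of a longest path but use a different graph, whose paths spell out exactly the feasible profiles. The line digraph and the covering conditions of [1] are no longer needed. The induction and case analysis that establish correctness are replaced by the observation that a certain function increases and then decreases.

### 1.4 Literature Review

The closest work is [1], and we know of no other proof of its theorems. Besides the model and the longest-path approach, we take from it the convexity facts and the ordering of the users by slot. Our Proposition 4.1 is a one-price version of its Lemmas 4.3–4.5. Everything we need is proved below.

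The proof of Lemma 3.2 is an instance of a principle familiar from screening theory: under single crossing, local incentive constraints imply global ones (see, e.g., [7]). Van Lent, Golak and Grigoriev [5] use dynamic programming over an arrangement of lines for a different pricing problem, with finitely many customers.

The mechanism behind Proposition 4.2 is classical. Ascending auctions for substitutes raise the prices of overdemanded goods in small steps [2, 4]. The method of Oliker and Prussner [8] adjusts one weight at a time and relies on the monotonicity and continuity of cell masses; see [6, Section 4.2] for its use in semi-discrete optimal transport. Guruswami et al. [3] obtain revenue guarantees from equilibria with reserve prices. We apply these ideas with the prices to be rounded as reserve prices, and with the loads they induce as supplies.

## 2 Preliminary Results

We use three elementary facts.

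**Fact 2.1** (Single crossing). *For $j<k$, the function $c_j-c_k$ is strictly increasing. If $d$ is strongly convex with parameter $M$, it increases by at least $M\tau(s'-s)$ between any two points $s<s'$.*

*Proof.* Up to a constant, this function is $d(x+h)-d(x)$, with $x=s-t_k$ and $h=t_k-t_j\ge\tau$. Such an increment is nondecreasing in $x$ for a convex function, and strictly increasing for a strictly convex one. For the second claim, apply this to $d(x)-Mx^2/2$, and note that the increment of $Mx^2/2$ is affine in $x$ with slope $Mh$. ∎

**Fact 2.2** (Substitution). *If $p'_j\le p_j$ and $p'_k\ge p_k$ for all $k\ne j$, then $m_j(p')\ge m_j(p)$.*

*Proof.* The definition gives $I_j(p)\subseteq I_j(p')$. ∎

**Fact 2.3** (High prices). *A slot $j$ with $p_j\ge p^{\max}$ has zero load. Replacing its price by any other number that is at least $p^{\max}$ changes neither the loads nor the revenue.*

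*Proof.* We have $c_j\ge0$, with equality at most at $t_j$. Hence $I_j(p)\subseteq\{t_j\}$, and $c_j$ has no effect on $\min(0,c_1,\dots,c_n)$. ∎

## 3 Algorithm when $P$ Is Finite

We first describe the algorithm and deduce Theorem 1.1 from two lemmas. The lemmas are proved in Section 3.2.

### 3.1 Description of the Algorithm and Proof of Theorem 1.1

Since $d$ is convex and has a unique minimizer, it tends to $+\infty$ in both directions. Each set
$$\mathcal L_j(q)=\{s\in\mathbb R: d(s-t_j)+q\le0\}$$
is therefore a compact interval, possibly empty. Choose $a<b$ so that $[a,b]$ contains $\mathcal L_j(q)$ for all $j\in[n]$ and $q\in P$. No user outside $[a,b]$ is ever served.

Let $N=n|P|$, and consider the $N$ curves
$$\Gamma_{j,q}=\{(s,\,d(s-t_j)+q): s\in[a,b]\},\qquad j\in[n],\ q\in P .$$
Two curves of the same slot are disjoint, and two curves of different slots meet at most once by Fact 2.1. Let $Z$ consist of the endpoints of the curves and the points where two curves meet. Each curve contains at most $N+1$ points of $Z$, so $|Z|=O(N^2)$.

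Define a directed graph $D$ on the vertex set $\{0,\dots,n\}\times Z$ as follows. Let $j\in[n]$ and $q\in P$, and let $z=(x,y)$ and $z'=(x',y')$ be points of $Z$ in one of two positions:

- *Move:* $x<x'$, and both $z$ and $z'$ lie on $\Gamma_{j,q}$.
- *Stay:* $z=z'$, and this point lies on or below $\Gamma_{j,q}$.

Set $v=\mu([x,x']\cap\mathcal L_j(q))$, which is zero for a stay. If $v\le\nu_j$, then $D$ has an arc from $(j-1,z)$ to $(j,z')$, with *label* $q$ and *reward* $qv$. Parallel arcs are allowed.

A path is *complete* if it goes from a vertex $(0,z)$ with $z$ of abscissa $a$ to a vertex $(n,z')$ with $z'$ of abscissa $b$. The labels of its $n$ arcs form a profile in $P^n$.

**Lemma 3.1.** *Every feasible profile in $P^n$ is the label sequence of a complete path.*

**Lemma 3.2.** *The label sequence of a complete path is a feasible profile, and its revenue is the total reward of the path.*

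*Proof (Theorem 1.1).* By the lemmas, it suffices to find a complete path of maximum reward, or to determine that there is no complete path.

Compute $Z$ with $O(N^2)$ evaluations and inversions, and remove duplicates by sorting. For each of the $N$ curves, one scan of $Z$ finds the stays and the at most $N+1$ points on the curve, and the pairs of these points give the moves. Thus $D$ has size $O(N^3)$ and is built in time $O(N^3)$. Every arc leads from a layer $j-1$ to layer $j$, so a best complete path is found in one pass through the layers, again in time $O(N^3)$. ∎

### 3.2 Proofs of the Lemmas

Say that a subdivision $a=x_0\le x_1\le\dots\le x_n=b$ *fits* a profile $p\in P^n$ if $c_j=\min_k c_k$ on $[x_{j-1},x_j]$ whenever $x_{j-1}<x_j$. In that case,
$$m_j(p)=\mu\big([x_{j-1},x_j]\cap\mathcal L_j(p_j)\big)\qquad\text{for all } j\in[n]. \tag{1}$$
Indeed, all but finitely many points of $[a,b]$ lie in only one interval of the subdivision and, by Fact 2.1, have only one cheapest slot. For such a point, slot $j$ is cheapest exactly when the point lies in $[x_{j-1},x_j]$.

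*Proof (Lemma 3.1).* Let $p\in P^n$ be feasible, and set $u=\min_k c_k$. If slot $k$ is cheapest at $s$, then by Fact 2.1 no slot $j<k$ is cheapest to the right of $s$. The least index of a cheapest slot is thus a nondecreasing function of $s\in[a,b]$. Its level sets are consecutive intervals, some possibly empty, and they define a subdivision $x_0\le\dots\le x_n$. By continuity, this subdivision fits $p$.

Each point $z_j=(x_j,u(x_j))$ belongs to $Z$. If $x_j\in\{a,b\}$, it is an endpoint of a curve. Otherwise $x_j$ is the common end of two intervals of positive length, and $z_j$ lies on both of the corresponding curves.

With respect to $\Gamma_{j,p_j}$, the pair $z_{j-1},z_j$ is a move if $x_{j-1}<x_j$. Otherwise it is a stay, because $u\le c_j$. By (1), the associated value $v$ is $m_j(p)\le\nu_j$. So the vertices $(j,z_j)$ are joined by a complete path with labels $p_1,\dots,p_n$. ∎

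*Proof (Lemma 3.2).* Consider a complete path with vertices $(j,z_j)$, where $z_j=(x_j,y_j)$, and with labels $p_1,\dots,p_n$. The pieces of curves followed by its moves join end to end. They form the graph of a continuous function $u$ on $[a,b]$ that passes through every $z_j$ and equals $c_j$ on $[x_{j-1},x_j]$ whenever $x_{j-1}<x_j$.

Fix $k\in[n]$. By Fact 2.1, the function $u-c_k$ is nondecreasing on $[x_{j-1},x_j]$ for $j\le k$, and nonincreasing on it for $j>k$. Its maximum is therefore attained at $x_k$. This maximum is at most $0$, since $z_k$ lies on or below $\Gamma_{k,p_k}$.

Hence $u\le c_k$ for every $k$, so the subdivision fits $p$. By (1), the value $v$ of the $j$th arc is $m_j(p)$. It follows that $m_j(p)\le\nu_j$ for all $j$ and that the rewards add up to $R(p)$. ∎

## 4 Algorithm when $P$ Is $\mathbb R$

In this section, the assumptions of Theorem 1.2 hold and $\delta\in(0,1]$ is fixed. We write $e_j$ for the $j$th unit vector of $\mathbb R^n$.

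### 4.1 Lower Bound

Let $\bar q=\lceil p^{\max}/\delta\rceil\,\delta$ and $P_\delta=\{0,\delta,2\delta,\dots,\bar q\}$. By Fact 2.3, the profile $(\bar q,\dots,\bar q)$ is feasible and has zero revenue. Since $P_\delta\subseteq\delta\mathbb Z\subseteq\mathbb R$, we obtain
$$0\le\operatorname{Opt}(P_\delta)\le\operatorname{LB}(\delta)\le\operatorname{Opt}(\mathbb R). \tag{2}$$
As $|P_\delta|\le p^{\max}/\delta+2$, Theorem 1.1 computes $\operatorname{Opt}(P_\delta)$ in time $O(n^3/\delta^3)$, with a constant that depends only on $d(0)$.

*Remark 4.1.* If $\mu$ is supported in a bounded interval $[\alpha,\beta]$, then $\operatorname{LB}(\delta)$ itself can be computed in time $O(n^3/\delta^3)$. We do not need this, but we recall the argument of [1, Proposition 4.1] for completeness. Let $K$ be the maximum of $d(s-t_k)-d(0)$ over $s\in\{\alpha,\beta\}$ and $k\in[n]$. If $R(p)>0$, then some $s\in[\alpha,\beta]$ lies in a set $I_j(p)$ with $p_j>0$, and so
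$$p_k\ge p_j+d(s-t_j)-d(s-t_k)>-K\qquad\text{for all }k.$$
Together with Fact 2.3 and (2), this gives $\operatorname{LB}(\delta)=\operatorname{Opt}(\delta\mathbb Z\cap[-K,\bar q])$, and Theorem 1.1 applies.

### 4.2 Upper Bound and Proof of Theorem 1.2

The first proposition bounds the load that a slot gains when its own price drops by one step.

**Proposition 4.1.** *For all $p\in\mathbb R^n$ and $j\in[n]$, we have $m_j(p-\delta e_j)\le m_j(p)+\varepsilon(\delta)$.*

The second one moves any profile to the grid without increasing any load.

**Proposition 4.2.** *For every $p\in\mathbb R^n$, there is $q\in P_\delta^n$ such that $m_j(q)\le m_j(p)$ for all $j$, and $R(q)\ge R(p)-n\,p^{\max}\varepsilon(\delta)$.*

*Proof (Theorem 1.2).* Set
$$\operatorname{UB}(\delta)=\operatorname{Opt}(P_\delta)+n\,p^{\max}\varepsilon(\delta).$$
By Section 4.1, this number is computed in time $O(n^3/\delta^3)$. If $p\in\mathbb R^n$ is feasible, then so is the profile $q$ given by Proposition 4.2, whence $R(p)\le\operatorname{UB}(\delta)$. Thus $\operatorname{Opt}(\mathbb R)\le\operatorname{UB}(\delta)$. The bound on the gap follows from (2). ∎

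*Remark 4.2.* The exponent $1/2$ cannot be improved in a bound that is independent of the capacities. Take $n=1$, $t_1=0$ and $d(s)=s^2-1$, and let $\mu$ be the Lebesgue measure on $[-1,1]$. Suppose that $1/\delta$ is an integer and that $\nu_1=\sqrt\delta$. Every grid price below $1$ gives a load of at least $2\sqrt\delta$, so $\operatorname{LB}(\delta)=0$. The price $1-\delta/4$ gives a load of exactly $\sqrt\delta$, so $\operatorname{Opt}(\mathbb R)\ge\frac34\sqrt\delta$.

### 4.3 Proofs of Propositions 4.1 and 4.2

*Proof (Proposition 4.1).* Let $c_1,\dots,c_n$ be the costs under $p$, and let $A=I_j(p-\delta e_j)\setminus I_j(p)$. On $A$ we have
$$c_j\le\delta\qquad\text{and}\qquad c_j-c_k\le\delta\quad\text{for all }k. \tag{3}$$
Since $A$ is disjoint from $I_j(p)$, it is the union of the four sets
$$A_1=\{s\in A: c_j(s)>c_k(s)\text{ for some }k>j\},$$
$$A_2=\{s\in A: c_j(s)>c_k(s)\text{ for some }k<j\},$$
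$$A_3=\{s\in A: c_j(s)>0,\ s\le t_j\},\qquad A_4=\{s\in A: c_j(s)>0,\ s\ge t_j\}.$$
We bound their diameters.

Let $s<s'$ be in $A_1$, and choose $k>j$ with $c_j(s)>c_k(s)$. Fact 2.1 and (3) give
$$M\tau(s'-s)\le(c_j-c_k)(s')-(c_j-c_k)(s)\le\delta .$$
So $A_1$ has diameter at most $\delta/(M\tau)$. The same bound holds for $A_2$: choose $k<j$ with $c_j(s')>c_k(s')$, and exchange $s$ and $s'$ in the middle term.

Now let $s,s'$ be both in $A_3$ or both in $A_4$. By (3), the values $c_j(s)$ and $c_j(s')$ lie in $(0,\delta]$. The function $c_j$ is monotone between $s$ and $s'$, so its value at the midpoint is at least the smaller of these two values. Strong convexity then gives
$$\frac M8(s'-s)^2\le\frac{c_j(s)+c_j(s')}2-c_j\Big(\frac{s+s'}2\Big)\le\frac{|c_j(s')-c_j(s)|}2\le\frac\delta2 .$$
So $A_3$ and $A_4$ each have diameter at most $2\sqrt{\delta/M}$. Adding the four bounds and multiplying by $\bar\mu$ yields $\mu(A)\le\varepsilon(\delta)$. ∎

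*Proof (Proposition 4.2).* By Fact 2.3, we may assume that $p_k\le p^{\max}$ for all $k$. The finite set
$$Q=\{q\in P_\delta^n : q_k\ge p_k\text{ and }m_k(q)\le m_k(p)\text{ for all }k\in[n]\}$$
is nonempty, since it contains $(\bar q,\dots,\bar q)$. Choose $q\in Q$ with the smallest sum of coordinates. It suffices to show that, for each $j$,
$$q_j\,m_j(q)\ge p_j\,m_j(p)-p^{\max}\varepsilon(\delta). \tag{4}$$

If $p_j\le0$, then (4) holds because $q_j\ge0$. Suppose that $p_j>0$. Then $q_j\ge\delta$, so the profile $q'=q-\delta e_j$ belongs to $P_\delta^n$. By minimality, $q'\notin Q$.

For $k\ne j$, we have $q'_k=q_k\ge p_k$ and, by Fact 2.2, $m_k(q')\le m_k(q)\le m_k(p)$. The condition violated by $q'$ must therefore concern slot $j$:
$$q'_j<p_j\qquad\text{or}\qquad m_j(q')>m_j(p).$$
In the first case, Fact 2.2 applies to $p$ and $q'$. So in both cases $m_j(q')\ge m_j(p)$, and Proposition 4.1 gives
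$$m_j(q)\ge m_j(q')-\varepsilon(\delta)\ge m_j(p)-\varepsilon(\delta).$$
Since $q_j\ge p_j$ and $0<p_j\le p^{\max}$, we conclude that
$$q_j\,m_j(q)\ge p_j\,m_j(q)\ge p_j\,m_j(p)-p^{\max}\varepsilon(\delta),$$
which is (4). ∎

## 5 Conclusion

The two theorems rest on different features of the model. The exact algorithm depends on single crossing, and hence on the order of the line. The rounding argument uses only three properties of the loads: the slots are substitutes, a high enough price closes a slot, and a small change in a slot's own price changes its load by a small amount.

These three properties are preserved when finitely many populations with different inconvenience functions are added together. Proposition 4.2 therefore also holds for such a mixture, with the largest of the thresholds $p^{\max}$ and the sum of the errors $\varepsilon(\delta)$. Mixed populations are among the extensions suggested in [1]. We do not settle the complexity of the finite-price problem in that setting.

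## References

1. Bilenne, O., Meunier, F.: An exact method for a problem of time slot pricing. arXiv:2511.21518 (2025)
2. Demange, G., Gale, D., Sotomayor, M.: Multi-item auctions. Journal of Political Economy 94, 863–872 (1986)
3. Guruswami, V., Hartline, J.D., Karlin, A.R., Kempe, D., Kenyon, C., McSherry, F.: On profit-maximizing envy-free pricing. In: Proceedings of the 16th ACM-SIAM Symposium on Discrete Algorithms, pp. 1164–1173 (2005)
4. Kelso, A.S., Crawford, V.P.: Job matching, coalition formation, and gross substitutes. Econometrica 50, 1483–1504 (1982)
5. van Lent, F., Golak, J., Grigoriev, A.: Envy-free pricing under monotone decay valuations. arXiv:2612.24435 (2026)
6. Mérigot, Q., Thibert, B.: Optimal transport: discretization and algorithms. arXiv:2003.00855 (2020)
7. Mussa, M., Rosen, S.: Monopoly and product quality. Journal of Economic Theory 18, 301–317 (1978)
8. Oliker, V.I., Prussner, L.D.: On the numerical solution of the equation $z_{xx}z_{yy}-z_{xy}^2=f$ and its discretizations, I. Numerische Mathematik 54, 271–293 (1988)
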